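# Lower Bounds on the Burn-In of Optimistic Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the second-order term in the regret bound $\widetilde O(\sqrt{HSAT}+H^2S^2A+H\sqrt T)$ that Azar, Osband and Munos (2017) proved for UCBVI. They conjectured that a finer analysis would reduce this term to $HS^2A$, and asked whether their approach can be minimax optimal for small $T$. We first disprove the conjecture: a correction term in the bonus makes their algorithm incur regret $\Omega(H^2S^2A)$. Deleting that term gives the conjectured $HS^2A$. Our main result is that this second bound is also tight when the reward may be paid at the end of the episode. We construct time-homogeneous MDPs on which value iteration with a plain Bernstein bonus has regret $\widetilde\Omega(HS^2A)$, which is nearly linear for $S^2A$ episodes. The cause is overfitting: value iteration reads the sampling noise of a transition estimate and then feeds it back into the same estimate.

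## 1 Introduction

A tabular Markov decision process (MDP) with $S$ states and $A$ actions has about $S^2A$ unknown parameters. Azar et al. (2017) showed that an optimistic learner need not pay for all of them in its leading regret term. Their algorithm UCBVI controls the error of the empirical model $\widehat P$ along the optimal value function $V^*$, and its regret over $T$ steps with horizon $H$ is $\widetilde O(\sqrt{HSAT})$ for large $T$.

The algorithm plans with an estimate $V_k$ computed from $\widehat P$ itself. The analysis must therefore bound $(\widehat P-P)(V_k-V^*)$. It does so by allowing $V_k$ to be aligned with the noise in $\widehat P$, and $S^2A$ returns as an additive burn-in cost. Zhang et al. (2021) lowered this cost from $H^2S^2A$ to $HS^2A$ with a different bonus.

In neighbouring settings such factors of $S$ have turned out to be artifacts of the proof. Agarwal et al. (2020) showed this for discounted planning with a generative model. Zhang et al. (2025) showed it for optimistic value iteration with a separate model for each step. With one model shared by all steps, the burn-in is still listed as an open problem (Zhou et al., 2026). The lower bounds for optimistic algorithms that we know of concern other effects, such as small gaps (Simchowitz and Jamieson, 2019).

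We prove two lower bounds. The first shows that $H^2S^2A$ is the true burn-in of the original algorithm. The second, our main result, shows that $HS^2A$ is the true burn-in of the algorithm with a plain Bernstein bonus, in MDPs with a terminal reward. To our knowledge it is the first example in which optimistic value iteration pays $S^2A$ without having a power of $S$ in its bonus. It has two ingredients:

- Repeated use of one state-action pair turns an estimation error of size $1/n$ in a single transition probability into a value difference of nearly constant size.
- The arrival time at a state records which successors were drawn earlier in the episode. The planner expects those successors to be in its data set. They rarely are, so it loses reward while collecting very few samples.

Several devices come from earlier work. Waiting states and trees appear in the lower bounds of Domingues et al. (2021). Chen (2026) stores a context in the remaining time to obtain a slowly growing factor in the leading term. Reading a clock with cycles of prime length goes back to Stockmeyer and Meyer (1973).

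Our results have limits. They concern these algorithms, not all learners. The main result uses a terminal reward, which the model of Azar et al. does not have. It also uses a long horizon and initial states chosen by the environment, and its exponents make it purely asymptotic.

## 2 Problem formulation

An MDP has $S$ states, $A\ge2$ actions, horizon $H$, and an unknown kernel $P$ that does not depend on the step. The known reward is of one of two kinds.

- **Running reward:** each step pays $R(x,a)\in[0,1]$, and we put $g=0$. This is the model of Azar et al.
- **Terminal reward:** the episode pays $g(x_{H+1})\in[0,H]$, and we put $R=0$.

In both cases the values $V_h^\pi$ and $V_h^*$ lie in $[0,H]$. As in Azar et al., the environment chooses the initial state $x_{k,1}$ of episode $k$, and it may use the past to do so. The learner then follows a policy $\pi_k$. With $T=KH$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(x_{k,1}).$$
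The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $L=\ln(5SAT/\delta)$, where $\delta\in(0,1)$.

## 3 Optimistic value iteration

Let $N=N_k(x,a)$ and $\widehat P=\widehat P_k(\cdot|x,a)$ be the count and the empirical law before episode $k$, pooled over all steps. UCBVI sets $V_{k,H+1}=g$ and
$$Q_{k,h}(x,a)=\min\big\{Q_{k-1,h}(x,a),\,H,\,R(x,a)+\widehat PV_{k,h+1}+b\big\},\qquad V_{k,h}=\max_aQ_{k,h}(\cdot,a),$$
with $Q_{k,h}(x,a)=H$ if $N=0$. The policy $\pi_k$ is greedy. Our results hold for every way of breaking ties.

We write UCBVI$(\alpha,\beta)$ for the algorithm with the plain Bernstein bonus
$$b=\sqrt{\frac{\alpha\operatorname{Var}_{\widehat P}(V_{k,h+1})}{N}}+\frac{\beta H}{N}.$$
The algorithm UCBVI-BF of Azar et al. takes $\alpha=8L$ and $\beta=14L/3$, and adds the correction
$$\sqrt{\frac8N\sum_y\widehat P(y)\min\Big\{\frac{M}{N'_{k,h+1}(y)},H^2\Big\}},\qquad M=10^4H^3S^2AL^2.$$
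Here $N'_{k,h}(y)$ counts the earlier visits to $y$ at step $h$.

## 4 Main results

**Theorem 1 (lower bound for UCBVI-BF).** *Let $K\ge10^5HSAL^2$. There are a deterministic running-reward MDP and a fixed sequence of initial states on which UCBVI-BF has*
$$\mathrm{Regret}(K)\ge\tfrac1{110}\min\big\{H\sqrt{SAT},\;100H^2S^2AL\big\}.$$

For $T$ of order $H^2S^3AL^2$ this exceeds the conjectured bound $\widetilde O(\sqrt{HSAT}+HS^2A)$ by a factor $\widetilde\Omega(\sqrt H)$. The threshold $T\ge H^3S^3A$ that Azar et al. give for minimax optimality is therefore sharp for their algorithm, up to logarithms.

The loss in Theorem 1 comes from the correction term. The next theorem applies once that term is removed.

**Theorem 2 (lower bound for plain Bernstein bonuses).** *There are absolute constants $c,\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ be an integer, put $\mu=1+\lceil\log_\lambda(S^2A)\rceil$, and suppose that*
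$$S\ge\lambda^{41},\qquad S^{c\mu^6}\le H\le e^\lambda,\qquad 0\le\alpha\le\lambda,\qquad\mu\le\beta\le\lambda.$$
*Then there are a terminal-reward MDP and a rule for choosing initial states such that, with probability at least $1-5/\lambda$, UCBVI$(\alpha,\beta)$ has*
$$\mathrm{Regret}(K)\ge\frac{HS^2A}{\lambda^{41}}\qquad\text{for all }K\ge S^2A.$$

The matching upper bound is essentially that of Zhang et al. (2021). We include a short proof that covers both kinds of reward.

**Proposition 3.** *Let $\delta=1/(HST)$. For either kind of reward, UCBVI$(8L,14L/3)$ satisfies*
$$\mathbb E\,\mathrm{Regret}(K)=O\big(L\sqrt{HSAT}+HS^2AL^2\big).$$

### Choice of $\lambda$

Consider the algorithm of Proposition 3 with $A\le S$, $S^2A\le K\le H$ and $S$ large.

- For fixed $\epsilon\in(0,1)$, take $\lambda=\lfloor S^{\epsilon/41}\rfloor$. Then $\mu=O(1/\epsilon)$, and the regret is at least $HS^{2-\epsilon}A$ for a horizon polynomial in $S$.
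- Take $\lambda=\lceil\ln^8S\rceil$. The regret is then at least $HS^2A/\mathrm{polylog}(S)$ for a horizon $\exp(O(\ln^7S))$.

In the second case, at $K=S^2A$, the regret is $T/\mathrm{polylog}(S)$, while $\sqrt{HSAT}=T/\sqrt S$. Thus the power of $S$ in Proposition 3 cannot be lowered without raising the power of $H$.

### Running rewards

With running rewards, $V_h^*(x)$ is monotone in $h$. Our construction needs values that oscillate, so Theorem 2 does not cover that case. It does show that an analysis removing the burn-in there must use more than time-homogeneous dynamics and values in $[0,H]$.

## 5 Proof sketch

Complete proofs are in the appendices.

### 5.1 Sketch for Theorem 1

The MDP is a cycle, and the initial states rotate, so that $N'_{k,h}(y)\lesssim K/S$. The correction then has size about $\min\{H,\sqrt{MS/K}\}/\sqrt N$. We make one action better than the others by slightly less than this amount. The learner keeps returning to the inferior actions.

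### 5.2 Sketch for Theorem 2

Divide all values by $H$ and ignore powers of $\lambda$. There are about $SA$ *hub pairs*. Each sends the agent to a uniformly random *leaf*, from which it can return to the hubs. The agent can also quit for a fixed value $\rho$.

**Step 1: training.** The environment arranges that each hub pair has about $n$ samples, where $n$ is somewhat smaller than the number of leaves. Most leaves are missing from its empirical law.

**Step 2: reading the noise.** Certain times encode a word $(j,y_1,\dots,y_r)$. Shortly after such a time, the leaves $y_1,\dots,y_r$ carry a prize, and $j$ is the only cheap hub pair. Its cost slightly exceeds the bonus $\beta/n$. Looping through $j$ looks profitable if all the $y_i$ are among its samples, and unprofitable if few are.

**Step 3: feeding the noise back.** The agent cannot choose the $y_i$. It draws them one at a time from the hubs, and each draw is recorded by a delay. Under $\widehat P$, every draw from $j$ is among the samples of $j$. The planner therefore expects a profitable loop, and rejects a safe alternative that is in fact better.

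**Step 4: slow correction.** Under $P$, few of the draws are among the samples. The agent quits after at most $r+1$ draws. The error persists until every hub pair has about $n$ further samples, which takes about $SAn\approx S^2A$ episodes.

## 6 Conclusion

The $H^2S^2A$ term of UCBVI-BF is a real cost of its bonus. Removing the correction yields $HS^2A$, and with terminal rewards this is a real cost of planning repeatedly with the same samples. We have not determined whether the second effect occurs with a fixed initial state, or for $H$ comparable to $S$. Theorem 2 also does not cover bonuses that grow like $\sqrt K$, such as that of Lee and Oh (2025).

## Appendix A. Table of notation

Except in the proof of Theorem 1, **all rewards and values are divided by $H$**. The cap is then $1$, and the last term of the bonus is $\beta/N$. The construction for Theorem 2 uses the following quantities.

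| Symbol | Value | Role |
|---|---|---|
| $r$ | $64\mu^2$ | leaves in a word |
| $B$ | $(r+1)\mu$ | digits in a word |
| $d$ | $\lceil\log_2S\rceil$ | depth of a menu |
| $D$ | $2d+1$ | duration of one loop |
| $C$ | $\lfloor S/\lambda^3\rfloor$ | number of leaves and of hub states |
| $n$ | $\lfloor S/\lambda^9\rfloor$ | training samples per hub pair |
| $p$ | $\lambda^{16}/n$ | exit probability of a hub pair |
| $\sigma$ | $\lambda^{-3}$ | size of the prize |
| $\rho$ | $1-2\sigma$ | value of quitting |
| $\kappa$ | $\sigma(r+\sqrt{\alpha r})$ | size of the signal |
| $\theta$ | $(\beta+\kappa/2)/\lambda^{16}$ | loss on exit |
| $\eta$ | $\lambda^{-21}$ | advantage of the safe action |
| $\varepsilon$ | $\lambda^{-6}/n$ | accuracy after training |

We take $c=4\cdot10^4$, so that $H\ge S^{9B^2}$ and $\lambda\ge9B^2\ln S$. We repeatedly use
$$n\ge\lambda^{32},\quad 256\sigma\le\kappa\le2\lambda^{-2},\quad\lambda^{-16}\le\theta\le2\lambda^{-15},\quad p\theta=\frac{\beta+\kappa/2}{n}\le\frac{2\lambda}{n}.$$
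Numerical inequalities are asserted for $\lambda_0$ large enough.

## Appendix B. The construction

### B.1 Times and words

Step $h$ is called *time* $t=h-H-1$. An episode starts at time $-H$, and $g$ is paid at time $0$. In the proof of Theorem 2, values are indexed by $t$.

Choose $8B^2\le\lambda$ distinct primes in $(S/\lambda^2,2S/\lambda^2]$; they exist by the prime number theorem. Split them into $B$ groups of $8B$. Let $\Pi_b$ be the product of group $b$, let $q_b$ be one of its primes, and put $\Pi=\prod_b\Pi_b$. Then $\Pi_b\ge S^{4B}$ and $\Pi\le H/2$.

Choose integers $U_b$ with
$$U_b\equiv0\pmod{\Pi/\Pi_b},\qquad U_b\equiv C\pmod{q_b},\qquad \Pi S^{-3b}\le U_b\le2\Pi S^{-3b}.$$
This is possible because the congruences define one residue class modulo $q_b\Pi/\Pi_b\le\Pi S^{-3b}$.

A *word* is an element $w\in\{0,\dots,\lambda-1\}^B$, cut into blocks $0,\dots,r$ of $\mu$ digits each. Put $\tau(w)=\sum_bw_bU_b$ and $W_i=\Pi S^{-3i\mu}$. A time $t$ *spells* $w$ if $t\equiv\tau(w)\pmod\Pi$. Digit $b$ *reads* $z$ at time $t$ if $t\bmod q_b\in[zC,(z+1)C)$.

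The congruences, the inequality $\lambda C<q_b$, and the bound $\sum_{b'>b}\lambda U_{b'}\le4\lambda\Pi S^{-3b-3}$ give the following facts.

- **(F1)** Time $t$ spells $w$ exactly when $t\equiv w_bU_b\pmod q$ for every $b$ and every prime $q$ of group $b$. In that case digit $b$ reads $w_b$ at all times in $[t,t+C)$.
- **(F2)** Replacing a zero block $i\ge1$ by a nonzero block increases $\tau$ by an amount in $[S,4\lambda W_i/S^3]$.
- **(F3)** Distinct times that spell words are at least $S$ apart. If the words agree on blocks $i,\dots,r$, the times are at least $W_i/2$ apart.
- **(F4)** A negative time that spells a word is at most $-\Pi/2$.

### B.2 Building blocks

**Dials.** Let $\varphi:\mathbb Z\to[0,\rho+\sigma]$ have period $q$. Take a cycle $\mathbb Z_q$ on which every action moves $z$ to $z+1$, and put $g(z)=\varphi(-z)$. Then $V_t^*(z)=\varphi(t-z)$.

A *dial* is a copy of a cycle state, with the same successor and terminal reward $0$. Thus $2q$ states provide, for every shift of $\varphi$, a dial with that value at all negative times. The dial of constant value $\rho$ is called *quit*.

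We also use a state *flag*. It leads to a state with terminal reward $\rho$, which leads to an absorbing state with terminal reward $0$. Hence $V_t^*(\mathrm{flag})=\rho\,\mathbf 1\{t=-1\}$.

All states introduced so far are *passive*. The terminal reward is $0$ wherever it has not been specified.

**Menus.** A *menu* with $m\le S$ options is a deterministic binary tree with at most $md$ states. From its top the agent reaches the option of its choice in exactly $d$ steps. Surplus actions duplicate existing ones.

**Guards.** A *guard* is a state with a destination, an offset $s$, and nonempty digit sets $\Omega_1,\dots,\Omega_B$. It is *open* at time $t$ if $t-s$ spells a word in $\prod_b\Omega_b$, and *closed* otherwise.

Every action at the guard leads to the destination with probability $1-1/\lambda$, and to each of $B$ test menus with probability $1/(\lambda B)$. Test menu $b$ has one option for each $z\in\Omega_b$. From that option, every action leads to one of $8B$ dials uniformly, one for each prime $q$ of group $b$. This dial has value
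$$\rho\,\mathbf 1\{t'-d-2-s\equiv zU_b\pmod q\}$$
at time $t'$.

The dials are reached $d+2$ steps after the guard. By (F1), the guard is open exactly when every test menu has an option whose dials all pay $\rho$.

### B.3 The MDP

There are $C$ hub states and $C$ leaves. A *hub pair* is a hub state together with an action, and playing one is a *draw*. Identify the $CA$ hub pairs with distinct blocks, and the leaves with distinct nonzero blocks. This is possible since $\lambda^\mu>S^2A$. Below, $1\le i\le r$ and $y$ is a leaf.

- The **root** is a menu whose options are quit and the hub states.
- **Hub pair $j$** leads to a uniform leaf with probability $1-p$, and otherwise to a uniform one of its $\mu$ *labels*. Its $b$-th label is a dial of value $\rho-\theta$ when digit $b$ reads $j_b$, and $0$ otherwise.
- **Leaf $y$** is a menu whose options are the root and all the states claim$(i,y)$ and in$(i,y)$.
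- From **claim$(i,y)$**, every action leads to a uniform one of $\mu$ dials. The $b$-th has value $\rho+\sigma$ when digit $i\mu+b$ reads $y_b$, and $0$ otherwise.
- **In$(i,y)$** is a guard with destination room$(i,y)$. It is open at $t$ when $t-D$ spells a word whose blocks $i,\dots,r$ are zero.
- In **room$(i,y)$**, action $1$ waits: it leads to quit with probability $\xi_i=S^2/W_i$ and otherwise stays. The other actions lead to a menu with options quit and out$(i,y)$.
- **Out$(i,y)$** is a guard with destination the root. It is open at $t$ when $t+1$ spells a word whose block $i$ is $y$ and whose later blocks are zero.
- The **lobby** is one more room, in which waiting always stays. Its out-guard is open at $t$ when $t+1$ spells a word whose blocks $1,\dots,r$ are zero.
- At **start**, action $1$ leads to a dial of constant value $\rho+\eta$. The other actions lead to the lobby.

The non-passive states introduced so far are *active*. For each active $x$ we add two *training states* $x^\flat$ and $x^\sharp$. At $x^\flat$, action $1$ stays and the others lead to $x^\sharp$. At $x^\sharp$, every action leads to $x$ with probability $1/\lambda$ and to flag otherwise.

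There are at most $\lambda$ cycles, so there are $O(S/\lambda)$ passive states. There are $O(rC\cdot B\lambda d)=O(S/\lambda)$ active and training states. We add states that are never visited to reach exactly $S$.

### B.4 The high-probability event

Sample in advance an i.i.d. sequence of successors for each pair. Let $\mathcal E$ be the following event. For every pair and every $N\ge1$, the empirical law of its first $N$ successors satisfies
$$|\widehat P(Z)-P(Z)|\le\lambda^{-5}P(Z)+\frac{\lambda^6}{N},\tag{E1}$$
$$\widehat P(y)\le\frac{\lambda P(y)}{\ln\lambda}+\frac\mu N.\tag{E2}$$
Here $y$ is any state, and $Z$ is any single state or the label set of the pair.

**Lemma 1.** $\mathbb P(\mathcal E)\ge1-2/\lambda$.

*Proof.* Let $X_N$ be a sum of $N$ Bernoulli$(q)$ variables. For $s=\pm\lambda^{-5}$, the processes $e^{s(X_N-qN)-s^2qN}$ and $\lambda^{X_N}e^{-\lambda qN}$ are nonnegative supermartingales starting at $1$. By Ville's inequality they ever exceed $e^\lambda$ and $\lambda^\mu$ with probabilities at most $e^{-\lambda}$ and $\lambda^{-\mu}$, respectively. A union bound gives failure probability at most $4S^2Ae^{-\lambda}+S^2A\lambda^{-\mu}\le2/\lambda$. ∎

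An episode is *typical* if (E1) and (E2) hold for all sample sizes reached before it. This is determined by the past, and on $\mathcal E$ all episodes are typical.

## Appendix C. Proofs of the regret bounds

We begin with two general facts. Call a step of episode $k$ *fresh* if the pair played has already been played at least $N_k(x,a)$ times within that episode.

**Lemma 2.** *At most $2SAL$ of the first $K$ episodes contain a fresh step. The sum of $1/N_k(x,a)$ over all non-fresh steps is at most $2SAL$.*

*Proof.* An episode with a fresh step at least doubles $N+1$ for some pair. A pair has $v\le N$ non-fresh visits in an episode, and $v/N\le2\ln((N+v)/N)$. These logarithms sum to at most $\ln T$. ∎

**Lemma 3.** *(a) For either algorithm and any deterministic pair, the minimum with $Q_{k-1,h}$ can be omitted.*

*(b) Consider UCBVI$(\alpha,\beta)$ with $R=0$. Call a law $\widetilde P$ admissible for $(\widehat P,N)$ if $(\widetilde P-\widehat P)V\le\sqrt{\alpha\operatorname{Var}_{\widehat P}(V)/N}$ for all $V$; in particular $\widehat P$ is admissible. Let $v\le1$. Suppose that for each $1\le N\le N_k(x,a)$ some admissible law satisfies $\widetilde PV_{k,t+1}+\beta/N\ge v$. Then $Q_{k,t}(x,a)\ge v$.*

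*Proof.* The values $V_k$ are nonincreasing in $k$. For a deterministic pair the bonus is nonincreasing too, which gives (a). For (b), $Q_{k,t}(x,a)$ is the minimum of $1$ and the backups computed in episodes $k'\le k$. Each backup is at least $\widetilde PV_{k',t+1}+\beta/N\ge\widetilde PV_{k,t+1}+\beta/N$. ∎

Lemmas 4–9 concern UCBVI$(\alpha,\beta)$ on the MDP of Appendix B. We drop the episode index when it is fixed.

**Lemma 4 (true values).** *An episode that begins at start and enters the lobby has regret at least $\eta$.*

*Proof.* We show by backward induction that the root, hub states, guards and rooms have $V_t^*\le\rho$. Only the hub states need an argument.

A claim state has value above $\rho$ only if all its digits read correctly, since $(\rho+\sigma)(1-1/\mu)\le\rho$. At a given time this holds for at most one $y$ for each $i$. Hence at most $r$ leaves have value above $\rho$, and none exceeds $\rho+\sigma$. A hub pair therefore has value at most $\rho+\sigma r/C-p\theta\le\rho$. ∎

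### C.1 Training

The environment first runs two phases.

1. While some passive $x$ has $V_{-H}(x)>V^*_{-H}(x)+\varepsilon$, it starts the episode at such an $x$.
2. For each active $x$ in turn, it starts at $x^\flat$ until every action at $x$ has count at least $n_x$. Here $n_x=n$ for hub states and $n_x=n\lambda^7$ otherwise.

All later episodes begin at start. An episode of the second phase is *regular* if the agent leaves $x^\flat$ by its action at time $-3$, and *irregular* otherwise.

**Lemma 5 (training).**

*(a) After the first phase, $V_t^*\le V_t\le V_t^*+\varepsilon$ on passive states, at all times.*

*(b) At most $SA\lambda^7$ typical episodes are irregular.*

*(c) Regular episodes make at most $n$ draws from each hub pair in total.*

*(d) On $\mathcal E$, training ends within $9S^2A/\lambda$ episodes.*

*Proof.* By Lemma 3(a), at a passive state $V_t=\min\{1,V_t^*+s_t\}$. Here $s_t$ is the sum of $\beta/\min_aN(\cdot,a)$ along the remaining path, with $\beta/0=\infty$. When the first phase ends, $s_{-H}\le\varepsilon$, because $V^*+\varepsilon<1$. Since $s_t\le s_{-H}$ and counts only grow, (a) follows.

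In an episode of the first phase, the sum of $\min\{1,\beta/N\}\le2\lambda/(N+1)$ over the pairs played exceeds $\varepsilon$. The potential $\sum_{x,a}\ln(1+N(x,a))$ therefore grows by at least $\ln(1+\varepsilon/(2\lambda))\ge\varepsilon/(3\lambda)$. During the first $S^2A$ episodes the potential is at most $2\lambda SA$. So this phase lasts at most $6SAn\lambda^8$ episodes.

Now take a typical episode starting at $x^\flat$. By (E2), $\beta\ge\mu$ and Lemma 3(b),
$$V_{-2}(x^\sharp)\ge\rho(1-1/\ln\lambda)\ge3/4.$$
Hence $V_t(x^\flat)\ge3/4$ for $t\le-3$. Suppose that all pairs played at $x^\flat$ and $x^\sharp$ in this episode have count at least $\lambda^7$.

- If the agent leaves before time $-3$, flag is worth at most $\varepsilon$ on arrival. By (E1), the chosen action has value at most $3/\lambda+\varepsilon+\lambda^{-3}+2\lambda^{-6}<3/4$.
- If it stays at time $-3$, every state it can still reach has terminal reward $0$. The chosen action has value at most $3\lambda^{-6}$.

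Both cases are impossible. Thus each irregular episode plays one of these $2A$ pairs while its count is below $\lambda^7$. There are at most $2A\lambda^7$ such episodes for each $x$, which proves (b).

A regular episode can act at an active state only at time $-1$, and only at $x$. All successors of $x$ have terminal reward $0$, so $Q_{-1}(x,a)=\min\{1,\beta/N(x,a)\}$. As $n_x>\beta$, the agent plays an action whose count is below $n_x$. This proves (c).

It also shows that on $\mathcal E$ there are at most $A(n+2)\lambda^7$ transitions from $x^\sharp$ to $x$. By (E1), $v$ visits to $x^\sharp$ produce at least $v/(2\lambda)-A\lambda^6$ such transitions. So at most $3An\lambda^8$ episodes start at $x^\flat$. The two phases together last at most $9SAn\lambda^8\le9S^2A/\lambda$ episodes. ∎

### C.2 The agent collects few samples

In this subsection and the next, fix a typical episode after training. Hub pairs have $N\ge n$. All other active pairs have $\alpha/N\le\varepsilon$ and $\beta/N\le\varepsilon$.

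By Lemma 3(a), the value of a menu lies between that of its best option and that value plus $d\varepsilon$. The agent reaches an option within $d\varepsilon$ of the best. In particular $V_t(\mathrm{root})\ge\rho$ for $t<-d$.

**Lemma 6.** *A closed guard has value at most $\rho-\sigma$. So does a claim state one of whose dials pays $0$ on arrival.*

*Proof.* At a closed guard, some test menu has, behind each option, a dial of value at most $\varepsilon$. By (E1), each of its options has value at most $1-1/(8B)+3\lambda^{-5}$. The menu therefore has value at most $1-1/(9B)$. This bound also holds if the episode ends before the dials are reached.

The menu has empirical probability at least $1/(2\lambda B)$. So the guard has value at most
$$1-\frac1{18\lambda B^2}+\lambda^{-5}\le1-3\sigma=\rho-\sigma.$$
In the same way, the claim state has value at most $1-1/\mu+3\lambda^{-5}\le\rho-\sigma$. ∎

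Let $Y(w)$ be the set of leaves that occur among blocks $1,\dots,r$ of $w$. Call $w$ *cold* unless its block $0$ is a hub pair $j$ with $\widehat P(Y(w)\,|\,j)>\mu^2/n$. By (E2), every hub pair and every leaf satisfy
$$\widehat P(y)\le(\mu+1)/n.\tag{1}$$

**Lemma 7 (quitting).** *If $t<0$ spells a cold word $w$, then an agent at the root at time $t+D$ goes to quit.*

*Proof.* Put $t_\ell=t+\ell D$ and $v_\ell=V_{t_\ell}(\mathrm{root})\in[\rho,1]$. We first show that for $1\le\ell\le n+1$, every hub pair satisfies
$$Q_{t_\ell+d}\le v_{\ell+1}-3\sigma/n.\tag{2}$$

Since $(n+3)D<C$, the digits read $w$ at all the times involved, by (F1). By (F3), all in-guards are closed at $t_{\ell+1}$. Put $\bar v=v_{\ell+1}+\lambda\varepsilon$ and $u=v_{\ell+1}-\rho$, and let $V=V_{t_\ell+d+1}$.

Every leaf has $V\ge v_{\ell+1}$. By Lemma 6, leaves outside $Y(w)$ have $V\le\bar v$. Leaves in $Y(w)$ have $V\le1\le\bar v+2\sigma$. Labels have $V\le\bar v-\theta-u$.

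Let $f=(\bar v-V)^+$ and $\psi=\widehat P(Y(w))$. The triangle inequality for standard deviations gives
$$Q_{t_\ell+d}\le\bar v-\widehat Pf+\sqrt{\frac{\alpha\widehat Pf^2}{n}}+2\sigma\Big(\psi+\sqrt{\frac{\alpha\psi}n}\Big)+\frac\beta n.\tag{3}$$

*Case 1: the pair differs from block $0$ of $w$.* One of its labels has value at most $\varepsilon$. By (E1) its empirical mass is at least $p/(2\mu)$, so $\widehat Pf\ge\lambda^{15}/(2n)$. As $f\le2$, the first square root in (3) is at most $\widehat Pf/2+\lambda/n$. By (1), $\psi\le\lambda/n$. Hence $Q_{t_\ell+d}\le\bar v-\lambda^{15}/(4n)+3\lambda/n$, which implies (2).

*Case 2: the pair equals block $0$.* Its labels have value at least $\rho-\theta$, so $f\le2(\theta+u)$ on its successors. By (E1), $\widehat Pf\ge(1-2\lambda^{-5})p(\theta+u)$. The AM–GM inequality gives
$$\sqrt{\alpha\widehat Pf^2/n}\le\lambda^{-5}\widehat Pf+\lambda^6(\theta+u)/n.$$
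So the second and third terms of (3) sum to at most $-(1-4\lambda^{-5})p\theta$. Since $w$ is cold, $\psi\le r/(64n)$, and the fourth term is at most $\kappa/(4n)$. Substituting $p\theta=(\beta+\kappa/2)/n$ yields
$$Q_{t_\ell+d}\le v_{\ell+1}-\frac{\kappa}{4n}+\frac{9\lambda^{-4}}n,$$
which again implies (2).

Quit has value at most $\rho+\varepsilon$, so (2) gives
$$v_\ell-\rho\le\max\{\lambda\varepsilon,\;v_{\ell+1}-\rho-2\sigma/n\}.$$
Starting from $v_{n+2}-\rho\le2\sigma$, we obtain $v_2\le\rho+\lambda\varepsilon$. By (2) with $\ell=1$, every hub state has value below $\rho-d\varepsilon$ at time $t_1+d$. The agent therefore chooses quit. ∎

**Lemma 8 (few draws).** *Given the past, the expected number of draws in the episode is at most $\lambda$.*

*Proof.* By Lemma 6, the agent does not choose a closed guard from a menu that has an option of value at least $\rho$. So if it reaches the root, it first does so at a time spelling a word $(j,0,\dots,0)$.

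Call a leaf *heavy* if $j$ is a hub pair and $\widehat P(y|j)>1/(rn)$. There are at most $rn$ heavy leaves. Say that an *accident* occurs as soon as either of the following happens:

- $\mu$ of the first $r$ draws have produced heavy leaves;
- the agent has survived $W_i/2$ consecutive waits in some room$(i,y)$.

By (1), a set of at most $r$ leaves, fewer than $\mu$ of them heavy, has mass at most $1/n+(\mu-1)(\mu+1)/n=\mu^2/n$.

Suppose that no accident has occurred, and that the agent is at the root at a time $t<0$ spelling $w$. Suppose also that block $0$ of $w$ is $j$ and that $Y(w)$ consists of leaves already produced by the first $r$ draws. Then $w$ is cold. If the agent draws a leaf $y$, it has three possible choices.

- It claims, and makes no more draws.
- It returns to the root at time $t+D$, and quits by Lemma 7.
- It enters an open guard in$(i,y)$. Then blocks $i,\dots,r$ of $w$ are zero.

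In the last case it can return to the root only through out$(i,y)$ while that guard is open. By (F2) and (F3), the first opportunity brings it there at a time spelling $w$ with block $i$ replaced by $y$. Any later opportunity requires an accident.

The index of the last nonzero block increases on each return. Before an accident, the agent therefore enters at most $r$ of these rooms and makes at most $r+1$ draws, and the suppositions above persist.

Each draw is heavy with conditional probability at most $rn/C$. The probability of an accident is thus at most
$$(r^2n/C)^\mu+re^{-S^2/2}\le\lambda^{-\mu}+re^{-S^2/2}\le1/n.$$
Every draw leads to a passive state with probability $p$, so at most $1/p\le n$ further draws are expected after an accident. The total is at most $r+2\le\lambda$. ∎

### C.3 The planner overfits

**Lemma 9.** *If some hub pair $j$ has count at most $(1+\lambda^{-5})n$, the agent moves from start to the lobby.*

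*Proof.* Let $n_0=\lceil(1-1/\lambda)n\rceil$, and let $Y$ be the set of leaves among the first $n_0$ successors of $j$. We apply Lemma 3(b) throughout. For the pair $j$ we must treat every sample size $N$ up to its current count. Write $\widehat p$ for the empirical mass of its labels at size $N$.

**Step 1: full words.** Let $t<0$ spell $w=(j,y_1,\dots,y_r)$, with distinct $y_i\in Y$. Put $\ell_0=\lfloor n/\lambda^{17}\rfloor$. We show by backward induction that
$$V_{t+\ell D}(\mathrm{root})\ge\rho+(\ell_0-\ell)\sigma/n\qquad(0\le\ell\le\ell_0).\tag{4}$$

The case $\ell=\ell_0$ holds by quitting. For $\ell<\ell_0$, put $u=(\ell_0-\ell-1)\sigma/n\le\lambda^{-20}$. At time $t+\ell D+d+1$, all leaves have value at least $\rho+u$, those in $Y(w)$ at least $\rho+\sigma$, and the labels of $j$ at least $\rho-\theta$. By (E1),
$$\widehat p(\theta+u)\le\frac{\beta+\kappa/2+4\lambda^{-4}}n+\frac{\lambda^{-8}}N.$$
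Hence any law $\widetilde P$ on the successors of $j$ with label mass at most $\widehat p$ satisfies
$$\widetilde PV+\frac\beta N-(\rho+u)\ge(\sigma-u)\widetilde P(Y(w))+\frac{\beta-\lambda^{-8}}N-\frac{\beta+\kappa/2+4\lambda^{-4}}n.\tag{5}$$
We need an admissible law for which the right side is at least $\sigma/n$.

If $N<n_0$, then $(\beta-\lambda^{-8})/N\ge(\beta+1/\lambda)/n$, because $\beta\ge2$. The choice $\widetilde P=\widehat P$ works.

If $N\ge n_0$, then $\psi=\widehat P(Y(w))\in[r/N,1/2]$, the upper bound coming from (E2). We use the usual $\chi^2$ tilt (see Namkoong and Duchi, 2017):
$$\widetilde P(y)=\widehat P(y)\Big(1+\nu\,\frac{\mathbf 1\{y\in Y(w)\}-\psi}{\psi(1-\psi)}\Big),\qquad\nu=\sqrt{\frac{\alpha\psi(1-\psi)}N}.$$
This is a probability law because $\nu\le1-\psi$. It is admissible by Cauchy–Schwarz, and it does not increase the label mass. Moreover,
$$\widetilde P(Y(w))=\psi+\nu\ge\big(r+\sqrt{\alpha r/2}\big)/N.$$
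As $N\le(1+\lambda^{-5})n$, the first term on the right of (5) is at least $2\kappa/(3n)$, and the second is at least $(\beta-2\lambda^{-4})/n$. The right side is therefore at least $(\kappa/6-6\lambda^{-4})/n\ge\sigma/n$. This proves (4).

**Step 2: partial words.** Put $u_i=\frac12\lambda^{-20}(1-9/\lambda)^{r-i}\ge\frac14\lambda^{-20}$. We show by backward induction on $i$ that
$$V_t(\mathrm{root})\ge\rho+u_i\tag{6}$$
whenever $t<0$ spells $(j,y_1,\dots,y_i,0,\dots,0)$ with distinct $y_1,\dots,y_i\in Y$. The case $i=r$ follows from (4).

We use the following observation. Suppose that a pair has at most $\lambda$ successors, all of value at least $\rho$. Suppose that one of them, of probability $1-\xi$, has value at least $\rho+u$, where $0\le u\le\lambda^{-20}$. By (E1), the others have empirical mass at most $2\xi+\lambda^7/N$. Since $u\lambda^7\le\beta$,
$$Q\ge\rho+(1-2\xi)u.\tag{7}$$
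This applies to waiting, and to open guards, whose test menus have value at least $\rho$.

Let $i<r$ and $y\in Y\setminus\{y_1,\dots,y_i\}$. From leaf $y$ at time $t+d+1$, consider the route through in$(i+1,y)$, its room, and out$(i+1,y)$, timed to reach the root when the extended word is spelled. By (F2) this timing is feasible and takes at most $4\lambda W_{i+1}/S^3$ waits. Both guards are open. By (7), the leaf has value at least
$$\rho+(1-2/\lambda)^2(1-8\lambda/S)u_{i+1}\ge\rho+(1-5/\lambda)u_{i+1}.$$

By (E1) and (E2), these leaves have empirical mass under $j$ at least
$$1-\widehat p-\frac{(N-n_0)^+}N-r\Big(\frac\lambda C+\frac\mu N\Big)\ge1-\frac3\lambda-\frac{2\lambda^6}N.$$
The other leaves have value at least $\rho$, and the labels at least $\rho-\theta$. Therefore
$$\widehat PV+\frac\beta N\ge\rho+\Big(1-\frac8\lambda\Big)u_{i+1}-2p\theta+\frac{\beta-2\lambda^6u_{i+1}-\lambda^6\theta}N\ge\rho+u_i,$$
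where we used $2p\theta\le4\lambda^{-31}$. This proves (6).

**Step 3: the start.** Since $H\ge2\Pi$, the agent can wait in the lobby and reach the root at time $\tau(j,0,\dots,0)-\Pi$ through an open guard. By (6) and (7), entering the lobby has value at least $\rho+\lambda^{-20}/5$. Action $1$ has value at most $\rho+\eta+2\varepsilon$, which is smaller. ∎

### C.4 Proof of Theorem 1

Here values are on their original scale. Put
$$\gamma=\min\{H,\sqrt{MS/K}\},\qquad m=\frac{T}{15S(A-1)},\qquad\omega=\frac{\gamma}{3\sqrt m}\le\frac12.$$
The states are $\mathbb Z_S$, and every action moves $x$ to $x+1$. Action $1$ pays $\omega$. The other actions pay $0$, and we call them *wrong*. Episode $k$ starts at $k\bmod S$. The regret is $\omega$ times the number of wrong plays.

We have $N'_{k,h}(y)\le2K/S$, and all empirical variances vanish. So the bonus is
$$b=\frac{14HL}{3N}+\frac{\gamma_{k,h}(x)}{\sqrt N},\qquad\gamma\le\gamma_{k,h}(x)\le3H,$$
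where $\gamma_{k,h}(x)$ does not depend on the action. By Lemma 3(a), $Q_{k,h}(x,a)=\min\{H,R(x,a)+V_{k,h+1}(x+1)+b\}$, with $b=\infty$ if $N=0$.

Call an episode *clipped* if $V_{k,h}(x_{k,h})=H$ for some $h$. In such an episode the bonuses of the pairs played sum to at least $H/2$. By Lemma 2 and Cauchy–Schwarz, the bonuses at non-fresh steps sum to at most $10HSAL^2+3H\sqrt{2SATL}$. The number of clipped episodes is therefore at most
$$2SAL+20SAL^2+6\sqrt{2SATL}\le K/10.$$

Suppose that there are fewer than $T/100$ wrong plays. Call a state *good* if at most $T/(15S)$ of them occur there. Fewer than $0.15S$ states are not good, and they account for at most $0.3T$ steps.

Before any episode $k>K/2$, each state has been visited at least $T/(3S)$ times. At a good state, action $1$ then has count at least $4m$, while some wrong action has count at most $m$. Their bonuses differ by at least $\gamma/(2\sqrt m)>\omega$. So action $1$ is not played there unless the episode is clipped.

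This gives at least $(0.5-0.3-0.1)T$ wrong plays, a contradiction. Hence
$$\mathrm{Regret}(K)\ge\frac{\omega T}{100}\ge\frac{\gamma\sqrt{SAT}}{110}=\frac1{110}\min\{H\sqrt{SAT},\,100H^2S^2AL\}.\qquad∎$$

### C.5 Proof of Theorem 2

Put $K_1=\lfloor CAn/\lambda^7\rfloor$. Let $X$ count the draws made in typical episodes that are either irregular or among the first $K_1$ after training.

Whether an episode is irregular is decided before its first draw, and at most $1/p$ draws are then expected. By Lemmas 5(b) and 8,
$$\mathbb EX\le SA\lambda^7/p+\lambda K_1\le3CAn/\lambda^6.$$
By Markov's inequality and Lemma 1, with probability at least $1-5/\lambda$ both $\mathcal E$ and $X\le CAn/\lambda^5$ hold. Assume that they do.

By Lemma 5(d), training and the next $K_1$ episodes end by episode $S^2A$. By Lemma 5(c), the counts of the $CA$ hub pairs sum to at most $(1+\lambda^{-5})CAn$ throughout this period. So in each of these $K_1$ episodes some hub pair has count at most $(1+\lambda^{-5})n$.

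By Lemmas 9 and 4, each of them has regret at least $\eta$. All other episodes have nonnegative regret. Restoring the factor $H$, for every $K\ge S^2A$ we get
$$\mathrm{Regret}(K)\ge H\eta K_1\ge\frac{HS^2A}{8\lambda^{40}}\ge\frac{HS^2A}{\lambda^{41}}.\qquad∎$$

### C.6 Proof of Proposition 3

For a fixed $f\in[0,1]^S$ and $N$ i.i.d. samples, the inequalities
$$|(\widehat P-P)f|\le\sqrt{\frac{2L\operatorname{Var}_{\widehat P}f}N}+\frac{3L}N,\qquad|\widehat P(y)-P(y)|\le\sqrt{\frac{2LP(y)}N}+\frac LN\tag{8}$$
fail with probabilities at most $3e^{-L}$ and $2e^{-L}$. The first is Theorem 1 of Audibert et al. (2009), and the second is Bernstein's inequality. With probability at least $1-2/T$ they hold for all pairs, all $N\le T$, all $y$, and $f=V^*_{h+1}$ for all $h$. At a cost of $O(1)$ in expectation, we consider only episodes before which they have always held.

Put $\Delta_h=V_{k,h}-V_h^*$. If $\Delta_{h+1}\ge0$, then
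$$\sqrt{2L\operatorname{Var}_{\widehat P}(\Delta_{h+1})/N}\le\widehat P\Delta_{h+1}+L/(2N).$$
Together with (8) this gives $PV^*_{h+1}\le\widehat PV_{k,h+1}+b$. By induction on $k$ and $h$, $\Delta\ge0$.

The second inequality in (8) implies, for every $f\in[0,1]^S$,
$$|(\widehat P-P)f|\le\sqrt{\frac{2SL\operatorname{Var}_Pf}N}+\frac{SL}N,\qquad\operatorname{Var}_{\widehat P}f\le2\operatorname{Var}_Pf+\frac{2SL}N.$$
Hence the error $e_h=(Q_{k,h}-R-PV_{k,h+1})^+$ at the pair played satisfies
$$e_h=O\Big(\sqrt{L\operatorname{Var}_P(V^*_{h+1})/N}+\sqrt{SL\operatorname{Var}_P(\Delta_{h+1})/N}+SL/N\Big).$$

Stop each episode at its first fresh step, and let $G$ be the expected sum of $e_h$ over the steps before stopping, in all episodes. By telescoping and Lemma 2, the expected regret is at most $G+2SAL+O(1)$.

Since $V_h^*(x_h)\ge PV_{h+1}^*$ and $\Delta_h(x_h)\le P\Delta_{h+1}+e_h$, we have
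$$\operatorname{Var}_P(V^*_{h+1})\le P(V^*_{h+1})^2-V_h^*(x_h)^2+2\big(V_h^*(x_h)-PV^*_{h+1}\big),$$
$$\operatorname{Var}_P(\Delta_{h+1})\le P\Delta_{h+1}^2-\Delta_h(x_h)^2+2e_h.$$
As $\Delta_{H+1}=0$, the expected sums of these variances are at most $3K$ and $2G+2SAL$. Cauchy–Schwarz and Lemma 2 now give
$$G=O\Big(L\sqrt{SAK}+LS\sqrt{A(G+SAL)}+S^2AL^2\Big).$$
Thus $G=O(L\sqrt{SAK}+S^2AL^2)$. Multiplying by $H$ completes the proof. ∎
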